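# NEGATION MAKES SOME PATTERNS POLYNOMIALLY CHEAPER FOR GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu (2025) assigns a logic to every aggregate-combine graph neural network (GNN) and extracts the patterns it recognizes from the formulas without negation. We ask how much is lost by discarding negation. We consider architectures with fixed quantifier-free neighborhoods and connected patterns with distinct node labels. Cost is the number of messages per aggregation on graphs with $N$ nodes and edges.

Without negation, the optimal exponent of $N$ is the fractional hypertree width of the pattern. For every $s\ge2$ we construct a pattern of width at least $3s$ that a formula with negation detects at cost $O(N^{2s+1})$, and we prove that this cost is optimal. With depth depending on the input graphs, the same architecture also determines the homomorphism count of the pattern. Conversely, no architecture of this kind lowers the exponent by more than a factor of $2$ for any pattern. The supremum of the possible gains thus lies between $3/2$ and $2$.

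## 1 INTRODUCTION

Many expressive GNNs exchange messages between tuples of nodes. Using every tuple is expensive, so an architecture usually keeps only tuples that contain certain edges. This raises a design question: what is the cheapest architecture that recognizes a given pattern?

The framework of Xu (2025) makes it possible to ask this of all architectures at once. Its General Aggregate-Combine Neural Networks (GACNNs) allow generalized neighborhoods, and each comes with a set of first-order formulas. Theorem 8 of that paper obtains patterns by deleting the formulas that contain negation or counting and reading the others as graphs. We call this the *positive construction*.

There are good reasons to expect that the positive construction finds the cheapest architecture. The presence of a pattern is a positive property, and negation never reduces the number of variables needed to state it (Bova & Chen, 2019). Likewise, homomorphism counts from graphs of treewidth at most $k$ determine no count of larger treewidth (Neuen, 2024). We show that the expectation fails when one counts messages instead of variables.

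**Contributions.** All statements concern the architectures and patterns defined in Section 2.

- We identify the exact cost of the positive construction, and of monotone networks in general (Theorem 2).
- We compile graph searches that may *undo* their progress into formulas (Theorem 4).
- Our main result uses these searches to lower the exponent from at least $3s$ to the optimal value $2s+1$ on an explicit family of patterns (Theorem 5).
- We extend the separation to homomorphism expressivity (Theorem 6) and limit every possible improvement to a factor of $2$ in the exponent (Theorem 7).

The proofs are in Appendix B. They use the definitions of Xu (2025) but none of its theorems.

## 2 BACKGROUND

**Notations and definitions.** Graphs are finite, simple, undirected and node-labeled. The *size* of a graph is its number of nodes plus its number of edges. Homomorphisms preserve edges and labels, and $\mathbf{Hom}(F,G)$ is their number. A *pattern* is a connected graph $F$ with at least one edge and pairwise distinct labels. The sentence $\varphi_F$ says that $F$ has a homomorphism to the input graph.

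**Graph neural networks.** An *architecture* $\mathcal A$ is a finite set of quantifier-free formulas $\nu(\mathbf u,\mathbf v)$, called neighborhoods, in which $\mathbf u,\mathbf v$ are possibly empty tuples. A *network* over $\mathcal A$ is a sequence $\chi_1,\dots,\chi_K$ of functions on node tuples. Each has one of the forms

$$\chi_i(\mathbf u)=\mathrm{INIT}_i(\mathbf{atp}(\mathbf u)),\qquad \chi_i(\mathbf u)=\mathrm{COM}_i(\chi_j(\mathbf u),\chi_k(\mathbf u)),$$

$$\chi_i(\mathbf u)=\mathrm{AGG}_i\big(\{\!\{\chi_j(\mathbf v)\mid \nu(\mathbf u,\mathbf v)\}\!\}\big),$$

with $j,k<i$ and $\nu\in\mathcal A$. The atomic type $\mathbf{atp}$ records labels, equalities and adjacencies. The functions INIT, COM and AGG are arbitrary. The output is the value of $\chi_K$ on the empty tuple.

A network *captures* $\varphi_F$ if it outputs the truth value of $\varphi_F$ on every graph. An architecture *determines* $\mathbf{Hom}(F,\cdot)$ if any two graphs on which all its networks agree have the same count.

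**Definition 1.** A *message* of $\nu$ in $G$ is a pair $(\mathbf u,\mathbf v)$ satisfying $\nu$. The *cost* of $\mathcal A$ at $N$ is the largest number of messages of any $\nu\in\mathcal A$ in any graph of size at most $N$.

**First-order logic.** The *logic set* $\Phi(\mathcal A)$ is generated from atomic formulas and **true** by $\neg$, $\wedge$ and

$$\exists^{\ge n}\mathbf v\,\big(\nu(\mathbf u,\mathbf v)\wedge\psi(\mathbf v)\big),\qquad \nu\in\mathcal A .$$

Every such formula is computed by a network over $\mathcal A$ that has one Boolean function $\chi_i$ per subformula.

**Width.** A tree decomposition of $F$ assigns a *bag* of nodes to each vertex of a tree. Every edge must lie in a bag, and the bags containing a given node must form a nonempty subtree. The treewidth $\mathrm{tw}(F)$ is the least possible maximum bag size, minus one.

Call $\mu:V(F)\to[0,1]$ *feasible* if $\mu(u)+\mu(v)\le1$ for every edge $uv$. For $B\subseteq V(F)$ put

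$$\alpha^*(B)=\max_{\mu\text{ feasible}}\ \sum_{v\in B}\mu(v).$$

This number is monotone in $B$ and depends only on the induced subgraph $F[B]$. It lies between $|B|/2$ and $|B|$. It is at least the size of any independent subset of $B$, and at most the size of any set of edges covering $B$. The bound of Friedgut & Kahn (1998) and Atserias et al. (2013) gives, for graphs $G$ of size $N$,

$$\mathbf{Hom}(F[B],G)=O\big(N^{\alpha^*(B)}\big).\tag{1}$$

The *fractional hypertree width* $\mathrm{fhw}(F)$ is the minimum, over tree decompositions, of the largest $\alpha^*$ of a bag. This is the LP-dual form of the definition of Grohe & Marx (2014).

## 3 THE COST OF LOGIC WITHOUT NEGATION

Call a network *monotone* if its functions take values in partially ordered sets, with **false** $<$ **true** at the output, and the following hold:

- Every COM preserves the order in both arguments.
- $\mathrm{AGG}(A)\le\mathrm{AGG}(A')$ whenever the multiset $A$ injects into $A'$ with each value sent to a value at least as large.

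INIT is unrestricted. Formulas without negation are computed by monotone networks, even when they use counting quantifiers.

**Theorem 2.** *Let $F$ be a pattern. Some architecture of cost $O(N^{\mathrm{fhw}(F)})$ expresses $\varphi_F$ using only $\exists$ and $\wedge$. Every architecture over which a monotone network captures $\varphi_F$ has cost $\Omega(N^{\mathrm{fhw}(F)})$.*

In particular, the positive construction can produce $F$ only from architectures of cost $\Omega(N^{\mathrm{fhw}(F)})$.

## 4 FROM SWEEPS TO FORMULAS

Dynamic programming over a tree decomposition never returns to a node of the pattern after eliminating it. We remove this restriction.

**Definition 3.** A *state* marks each node of $F$ as *waiting*, *held* or *done*, so that no edge joins a waiting node to a done node. A *sweep* is a sequence of states that starts with all nodes waiting and ends with all nodes done. Consecutive states differ by one move:

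- *hold* a node that is waiting or done;
- *finish* a held node, making it done;
- *return* a held node, making it waiting.

The *width* of the sweep is the largest $\alpha^*(S)$ over its sets $S$ of held nodes.

**Theorem 4.** *If a pattern $F$ has a sweep of width $w$, then $\varphi_F$ is equivalent to a formula in $\Phi(\mathcal A)$ for an architecture $\mathcal A$ of cost $O(N^w)$. The neighborhoods of $\mathcal A$ are conjunctions of edge, label and equality atoms.*

Finishing a node becomes an existential quantifier. Returning a node becomes a universal quantifier, and this is the only use of negation.

**Example.** Suppose $R(x')$ records a successful partial match ending at $x'$, and we want to step back to a neighbor $x$. The formula $\exists x'(E(x,x')\wedge R(x'))$ is unsafe, because a later forward step from $x$ may reach a node where $R$ fails. The formula $\forall x'(E(x,x')\to R(x'))$ is safe for every later step. It also holds at each $x$ that was reached by a real partial match.

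## 5 PATTERNS FOR WHICH NEGATION HELPS

Fix $s\ge2$. Let $\omega_0,\dots,\omega_T$ be words in $\{0,1\}^s$ with $\omega_0=1^s$ and $\omega_T=0^s$. The words between them form $s+1$ consecutive *blocks*, each listing all $2^s$ words.

For $i\in\{1,\dots,s\}$, *column* $i$ is the tree with nodes $z_i^0,z_i^1,x_i^0,x_i^1,y_i^0,\dots,y_i^T$ and edges

$$x_i^0x_i^1,\qquad x_i^0z_i^0,\qquad x_i^1z_i^1,\qquad y_i^tz_i^{\omega_t(i)}\quad(0\le t\le T).$$

Let $Z$ consist of all $2s$ nodes $z_i^b$. Put $X_b=\{x_1^b,\dots,x_s^b\}$ and $Y_t=\{y_1^t,\dots,y_s^t\}$, and set

$$C_0=Z\cup X_0\cup Y_0,\qquad C_1=Z\cup X_1\cup Y_T .$$

To *link* two nodes is to add $3s$ new nodes, called *hubs*, each adjacent to exactly those two. We link every pair $y_i^t,y_i^{t+1}$, and every pair contained in $C_0$, in $C_1$ or in some $Y_t$. The resulting graph, with distinct labels, is the pattern $F_s$.

**Theorem 5.** *For every $s\ge2$:*

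1. *$\mathrm{fhw}(F_s)\ge3s$, so capturing $\varphi_{F_s}$ with a monotone network requires cost $\Omega(N^{3s})$.*
2. *$F_s$ has a sweep of width at most $2s+1$. Hence $\varphi_{F_s}$ is expressible in $\Phi(\mathcal A_s)$ for an architecture $\mathcal A_s$ of cost $O(N^{2s+1})$.*
3. *Every architecture over which some network captures $\varphi_{F_s}$ has cost $\Omega(N^{2s+1})$.*

The network in part 2 has fixed depth and Boolean features, so its total number of messages is also $O(N^{2s+1})$.

*Remark.* While passing from $C_0$ to $C_1$, each column must hold both $z$-nodes, an $x$-node and a $y$-node. These four nodes contribute $2$ to $\alpha^*$ if $x$ and $y$ are attached to different $z$-nodes, and $3$ otherwise. A sweep moves between $x_i^0$ and $x_i^1$ as often as needed. A tree decomposition can make that move only once.

## 6 IMPLICATIONS

### 6.1 HOMOMORPHISM EXPRESSIVITY

Zhang et al. (2024) define homomorphism expressivity as the *maximal* family of graphs whose counts characterize a model. Theorem 8 of Xu (2025) proposes a characterizing family. We show that the maximal family can contain patterns that the positive construction yields only at polynomially higher cost.

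**Theorem 6.** *The architecture $\mathcal A_s$ determines $\mathbf{Hom}(F_s,\cdot)$. Moreover, if $\mathbf{Hom}(P,G)=\mathbf{Hom}(P,H)$ for all graphs $P$ with $\mathrm{fhw}(P)\le2s+1$, then $\mathbf{Hom}(F_s,G)=\mathbf{Hom}(F_s,H)$. Both statements remain true when all labels are erased.*

In the terminology of Roberson (2022), the graphs of fractional hypertree width at most $2s+1$ are therefore not *homomorphism distinguishing closed*. This contrasts with Neuen's theorem for treewidth.

### 6.2 THE LIMIT OF ANY IMPROVEMENT

**Theorem 7.** *Let $F$ be a pattern. Suppose that $\mathcal A$ determines $\mathbf{Hom}(F,\cdot)$, or that some network over $\mathcal A$ captures $\varphi_F$. Then $\mathcal A$ has cost $\Omega(N^{(\mathrm{tw}(F)+1)/2})$, and hence cost $\Omega(N^{\mathrm{fhw}(F)/2})$.*

Let $e(F)$ be the infimum of all $w$ such that $\varphi_F$ is captured over an architecture of cost $O(N^w)$. Theorems 5 and 7 give the following.

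**Corollary 8.** *Over all patterns $F$,*

$$\frac32\ \le\ \sup_F\frac{\mathrm{fhw}(F)}{e(F)}\ \le\ 2 .$$

## 7 LIMITATION AND CONCLUSION

**Limitation.** We have not determined the constant in Corollary 8. The patterns $F_s$ have size exponential in $s$. In Theorem 6, the depth needed to separate two graphs depends on those graphs. Our neighborhoods are fixed formulas, so the bounds do not cover models that select messages using degrees or learned features. We claim no improvement in running time over data-dependent query algorithms.

**Conclusion.** The positive construction attains the best cost available to monotone networks. It does not always attain the best cost available within the same logical framework. Negation lets a network revisit parts of a pattern, which can save close to a third of the exponent and never saves more than half.

## A RELATED WORKS

**Logical expressivity of GNNs.** Barceló et al. (2020) characterize the first-order classifiers of message passing networks. Hauke & Wałęga (2025) show that networks with readout capture first-order properties outside two-variable counting logic. Our separation lies inside the logic set, between all its formulas and those without negation.

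**Query evaluation.** The upper bound in Theorem 2 is the algorithm of Grohe & Marx (2014). Its lower bound is an unraveling argument, close in spirit to the analysis of query plans without difference by Chen & Schneider (2024). We use that theorem as a baseline. Algorithms that partition their input using degree statistics attain the submodular width, which can be smaller than $\mathrm{fhw}$ (Abo Khamis et al., 2025; Abo Khamis & Chen, 2026). Fan et al. (2023) give conditional lower bounds for query evaluation. Theorem 5 goes below $\mathrm{fhw}$ with one fixed first-order formula and no statistics.

**Graph searching.** Non-monotone strategies are known to help in hypergraph search games (Adler, 2004). Such games approximate hypertree-type widths within constant factors (Adler et al., 2007; Grohe & Marx, 2014). We turn non-monotone sweeps directly into formulas, with no loss of width. Lemma 10 adapts the construction of Cai et al. (1992).

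**Rewriting with views.** Walking backward along a path by a universal quantifier is an idea from first-order rewritings of path queries (Nash et al., 2010; Afrati, 2011). Kwiecień et al. (2022) treat the counting version of path determinacy by linear algebra. Theorems 4 and 6 carry these ideas over to width.

## B PROOF

### B.1 TWO LEMMAS

**Lemma 9.** *Let $\pi:G\to F$ be a homomorphism. Suppose $\pi$ maps the nodes of some message of $\mathcal A$ in $G$ onto $B$. Then $\mathcal A$ has cost $\Omega(N^{\alpha^*(B)})$.*

*Proof.* Let $\mu$ attain $\alpha^*(B)$. Replace each node $a$ of $G$ by $\lceil q^{\mu(\pi a)}\rceil$ pairwise non-adjacent copies with the same label, and each edge by a complete bipartite graph. Since $\mu$ is feasible, the new graph has size $O(q)$. Replacing each distinct node of the message by any of its copies preserves the atomic type. This gives at least $q^{\alpha^*(B)}$ messages. $\square$

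For $w>0$, call $B\subseteq V(F)$ *small* if $\alpha^*(B)<w$. A *$w$-haven* assigns to each small $B$ a component $\beta(B)$ of $F-B$, such that $B\subseteq B'$ implies $\beta(B')\subseteq\beta(B)$.

**Lemma 10.** *If a pattern $F$ has a $w$-haven, there are graphs $G\models\varphi_F$ and $H\not\models\varphi_F$ such that every architecture with a network separating them has cost $\Omega(N^w)$.*

*Proof.* Let $E(v)$ be the set of edges of $F$ at $v$. For $\tau\in\mathbb F_2^{V(F)}$ define $G_\tau$ as follows. Its nodes over $v$ are the pairs $(v,a)$ with $a\in\mathbb F_2^{E(v)}$ and $\sum_e a(e)=\tau(v)$. They carry the label of $v$. Nodes $(u,a)$ and $(v,b)$ are adjacent when $uv\in E(F)$ and $a(uv)=b(uv)$.

For $g\in\mathbb F_2^{E(F)}$ put $\partial g(v)=\sum_{e\in E(v)}g(e)$. Homomorphisms $F\to G_\tau$ correspond to solutions of $\partial g=\tau$. Fix a node $r$, write $\delta_r$ for its indicator vector, and take $G=G_0$ and $H=G_{\delta_r}$. Then $G\models\varphi_F$. The entries of $\partial g$ always sum to zero, so $H\not\models\varphi_F$.

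Write $B(\mathbf u)$ for the set of nodes of $F$ under a tuple $\mathbf u$. By Lemma 9, we may assume that $B(\mathbf u\mathbf v)$ is small for every message $(\mathbf u,\mathbf v)$ in $G$ or $H$. We show that no network then separates the two graphs.

Put $\rho_g(v,a)=(v,a+g|_{E(v)})$. Call $g$ *safe* for a small set $B$ if $\partial g=\delta_r+\delta_{r'}$ for some $r'\in\beta(B)$. In that case $\rho_g$ is an isomorphism between the parts of $G$ and $H$ over $B$. Also, $g$ is then safe for every subset of $B$. We prove by induction on $i$ that

$$\chi_i^G(\mathbf u)=\chi_i^H(\rho_g\mathbf u)\quad\text{whenever $B(\mathbf u)$ is small and $g$ is safe for it.}$$

The INIT and COM cases are immediate. For AGG, group the tuples $\mathbf v$ by their underlying sequence of nodes of $F$. Fix one group and let $B'=B(\mathbf u\mathbf v)$. If $B'$ is not small, the group contributes nothing in either graph.

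Otherwise choose $r''\in\beta(B')\subseteq\beta(B(\mathbf u))$. Obtain $g'$ by adding to $g$ the edges of a path from $r'$ to $r''$ inside $\beta(B(\mathbf u))$. The path avoids $B(\mathbf u)$, so $\rho_{g'}\mathbf u=\rho_g\mathbf u$. Moreover $g'$ is safe for $B'$. Thus, within the group, $\rho_{g'}$ maps the neighbors of $\mathbf u$ bijectively to those of $\rho_g\mathbf u$. It preserves their values by induction. The two aggregated multisets are therefore equal.

Finally, $g=0$ is safe for the empty set because $F$ is connected. Hence the outputs agree. $\square$

### B.2 PROOF OF THEOREM 2

*Proof.* **Upper bound.** For $S\subseteq S'\subseteq V(F)$, consider the condition

$$\text{$\mathbf a'$ is a homomorphism from $F[S']$ and $\mathbf a=\mathbf a'|_S$.}\tag{2}$$

It is a conjunction of atoms and defines a neighborhood in either direction. By (1), each of these has $O(N^{\alpha^*(S')})$ messages. Existential quantification over them either projects a predicate from $S'$ to $S$, or lifts a predicate from $S$ to the homomorphisms from $F[S']$.

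Root an optimal tree decomposition. Give each leaf the predicate **true**. At every other bag, project each child's predicate to the intersection of the two bags, lift it to the current bag, and take the conjunction. By induction, the predicate holds for a homomorphism from the bag exactly when it extends to the nodes below. Projecting the root's predicate to $\emptyset$ yields $\varphi_F$.

**Lower bound.** Let $\chi_1,\dots,\chi_K$ be a monotone network over $\mathcal A$ capturing $\varphi_F$. Let $\mathcal W$ be the family of node sets of the messages of $\mathcal A$ in the graph $F$ itself.

Form the tree of sequences $(W_1,\dots,W_d)$ from $\mathcal W$ with $0\le d\le K$, and put $W_0=\emptyset$. Place a fresh copy of $F[W_d]$ at each sequence, and glue it to its parent's copy along $W_d\cap W_{d-1}$. This produces a graph $U$, a tree decomposition of $U$ whose bags are the copies, and a homomorphism $\pi:U\to F$. On each bag, $\pi$ preserves atomic types.

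We claim that $\chi_i^U(\mathbf u)\ge\chi_i^F(\pi\mathbf u)$ whenever $\mathbf u$ lies in a bag of depth at most $K-i$. We use induction on $i$, and the INIT and COM cases are immediate.

Suppose $\chi_i$ aggregates $\chi_j$, and let $\mathbf v$ be a neighbor of $\pi\mathbf u$ in $F$. The nodes of this message form a set $W\in\mathcal W$. The child bag indexed by $W$ contains $\mathbf u$ and a lift $\tilde{\mathbf v}$ of $\mathbf v$ that is a neighbor of $\mathbf u$. Its depth is at most $K-j$, so $\chi_j^U(\tilde{\mathbf v})\ge\chi_j^F(\mathbf v)$. Distinct tuples $\mathbf v$ have distinct lifts. Monotonicity of AGG proves the claim.

The network accepts $F$, so it accepts $U$. Hence there is a homomorphism $h:F\to U$. Since the labels are distinct, $\pi h$ is the identity. The preimages of the bags under $h$ form a tree decomposition of $F$, and each nonempty preimage is contained in a member of $\mathcal W$. Some $W\in\mathcal W$ therefore has $\alpha^*(W)\ge\mathrm{fhw}(F)$. Lemma 9 completes the proof. $\square$

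### B.3 PROOF OF THEOREM 4

*Proof.* Let $\mathcal A$ consist of the neighborhoods (2) for consecutive held sets of the sweep. Its cost is $O(N^w)$.

For a state with held set $S$, let $P$ be the set of held or done nodes, and $Q$ the set of held or waiting nodes. We construct a formula $R\in\Phi(\mathcal A)$ with the following properties, for every graph $G$ and every homomorphism $\mathbf a:F[S]\to G$:

- **(I)** If $\mathbf a$ extends to a homomorphism from $F[P]$, then $R(\mathbf a)$ holds.
- **(II)** If $R(\mathbf a)$ holds and $\mathbf a$ extends to a homomorphism from $F[Q]$, then $G\models\varphi_F$.

In the first state take $R=\textbf{true}$. Now consider a move at a node $v$, with primes denoting the new state. Below, $(\mathbf a,c)$ is an assignment to the larger of the two held sets, where $c$ is the value of $v$. We write $\eta(\mathbf a,c)$ for the statement that it is a homomorphism.

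**Hold.** Put $R'(\mathbf a,c):=\eta(\mathbf a,c)\wedge R(\mathbf a)$. Since $P'\supseteq P$ and $Q'\supseteq Q$, both properties are inherited.

**Finish.** Put $R'(\mathbf a):=\exists c\,(\eta(\mathbf a,c)\wedge R(\mathbf a,c))$. Here $P'=P$, which gives (I). For (II), take a witness $c$ and an extension of $\mathbf a$ to $Q'=Q\setminus\{v\}$. The node $v$ has no waiting neighbor, so the two combine into an extension of $(\mathbf a,c)$ to $Q$. Property (II) for $R$ applies.

**Return.** Put $R'(\mathbf a):=\neg\exists c\,(\eta(\mathbf a,c)\wedge\neg R(\mathbf a,c))$. For (I), suppose $\mathbf a$ extends to $P'=P\setminus\{v\}$. The node $v$ has no done neighbor, so *every* $(\mathbf a,c)$ satisfying $\eta$ extends to $P$ and hence satisfies $R$. For (II), an extension of $\mathbf a$ to $Q'=Q$ supplies a value $c$ satisfying $\eta(\mathbf a,c)$. Then $R'(\mathbf a)$ gives $R(\mathbf a,c)$, and property (II) for $R$ applies.

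Each definition uses one quantifier over a neighborhood (2), so it stays in $\Phi(\mathcal A)$. In the last state $P=V(F)$ and $S=Q=\emptyset$. There (I) and (II) say that $R$ is equivalent to $\varphi_F$. $\square$

### B.4 PROOF OF THEOREM 5

*Proof.* **Statement 1.** Suppose $F_s$ has a tree decomposition in which no bag contains $3s$ pairwise non-adjacent nodes. We derive a contradiction.

Any two linked nodes share a bag. Otherwise their subtrees are disjoint, and a bag on the path between these subtrees contains all $3s$ hubs of the link. Pairwise intersecting subtrees of a tree have a common vertex. Hence each of $C_0$, $C_1$ and $Y_t$ lies in a bag.

Let $p_0,\dots,p_m$ be the tree path from a bag containing $C_0$ to a bag containing $C_1$. Write $W_j$ for the bag at $p_j$. Every $W_j$ contains $Z$. It also contains $x_i^0$ or $x_i^1$, because these nodes are adjacent and occur at the two ends of the path. Put $\sigma_j(i)=0$ if $x_i^0\in W_j$, and $\sigma_j(i)=1$ otherwise. Then $x_i^{\sigma_j(i)}\in W_j$, and $\sigma_j(i)$ is nondecreasing in $j$.

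Call column $i$ *crowded at $j$* if $W_j$ contains two of its $y$-nodes, or a node $y_i^t$ with $\omega_t(i)=\sigma_j(i)$. A crowded column has three pairwise non-adjacent nodes in $W_j$. To see this, let $b=\sigma_j(i)$.

- If $W_j$ contains a $y$-node attached to $z_i^b$, take that node, $x_i^b$ and $z_i^{1-b}$.
- Otherwise take two $y$-nodes and $x_i^b$.

No edges join different columns. It therefore suffices to find an index $j$ at which all columns are crowded.

Choose tree vertices $o_t$ whose bags contain $Y_t$, with $o_0=p_0$ and $o_T=p_m$. Let $p_{j(t)}$ be the vertex of the path nearest to $o_t$. Consecutive $y$-nodes of a column share a bag, which gives the following fact:

$(*)$ For $a\le b$, every bag on the tree path from $o_a$ to $o_b$ contains one of $y_i^a,\dots,y_i^b$.

Suppose first that $j(t+1)<j(t)$ for some $t$. Then $p_{j(t)}$ lies on the path from $o_0$ to $o_t$ and on the path from $o_{t+1}$ to $o_T$. By $(*)$, the bag $W_{j(t)}$ contains two $y$-nodes of every column, so all columns are crowded.

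Otherwise $j(t)$ is nondecreasing. The word $\sigma_{j(t)}$ then changes at most $s$ times as $t$ grows, so it is constant on one of the $s+1$ blocks. That block contains an index $t$ with $\omega_t=\sigma_{j(t)}$. The vertex $p_{j(t)}$ lies on the paths from $o_0$ to $o_t$ and from $o_t$ to $o_T$. By $(*)$, for every $i$ the bag $W_{j(t)}$ contains nodes $y_i^a,y_i^b$ with $a\le t\le b$. Either these are distinct or both equal $y_i^t$. Again all columns are crowded.

This contradiction proves $\mathrm{fhw}(F_s)\ge3s$. Theorem 2 gives the bound on cost.

**Statement 2.** To *clear* a hub is to hold it and then finish it. This is legal whenever both its neighbors are held, and we clear hubs one at a time. The sweep is as follows.

1. Hold the nodes of $C_0$. Clear the hubs of all links inside $C_0$.
2. For $t=0,\dots,T-1$, update the columns $i=1,\dots,s$ in turn by steps (a) and (b). Then clear the hubs of the links inside $Y_{t+1}$.
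   - (a) Hold $y_i^{t+1}$, clear the hubs of its link to $y_i^t$, and finish $y_i^t$.
   - (b) If $(\omega_t(i),\omega_{t+1}(i))=(1,0)$, *advance*: hold $x_i^1$ and finish $x_i^0$. If the pair is $(0,1)$, *retreat*: hold $x_i^0$ and return $x_i^1$.
3. The held set is now $C_1$. Clear the remaining hubs and finish the nodes of $C_1$.

We check that the moves are legal. The set $Z$ is held throughout stage 2. When $y_i^t$ is finished, all its hubs are done. When $x_i^0$ is finished, its hubs are done and $x_i^1$ is held. When $x_i^1$ is returned, $x_i^0$ is held and the hubs of $x_i^1$ are still waiting, since they are cleared only in stage 3.

Next we bound the width. A column that is not being updated holds a subset of

$$\{z_i^0,\ z_i^1,\ y_i^t,\ x_i^{1-\omega_t(i)}\}$$

for some $t$, and two edges cover this set. During (a), the additional held nodes are $y_i^{t+1}$ and at most one adjacent hub, which one more edge covers. During (b), the column holds a subset of $\{z_i^0,z_i^1,x_i^0,x_i^1,y_i^{t+1}\}$, which three edges cover. At all other times there is at most one additional held node, a hub.

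Thus $2s+1$ edges cover every held set. Let $\mathcal A_s$ be the architecture that the proof of Theorem 4 builds from this sweep.

**Statement 3.** We construct a $(2s+1)$-haven and apply Lemma 10. Let $D$ be the set of nodes that are neither hubs nor in $C_0$. Let $\mathcal D$ consist of $D$ and the singletons of $C_0$. If links are regarded as edges, each member of $\mathcal D$ is connected, and any two members are joined by an edge.

Suppose $\alpha^*(B)<2s+1$. Then $B$ omits a hub of every link, so all members of $\mathcal D$ disjoint from $B$ lie in one component of $F_s-B$.

At least one member is disjoint from $B$. Otherwise $B$ would contain $4s+1$ non-hub nodes. These induce a forest, so $B$ would contain an independent set of size $2s+1$.

Define $\beta(B)$ to be this component. If $B\subseteq B'$, every member disjoint from $B'$ is disjoint from $B$. Hence $\beta(B')\subseteq\beta(B)$. $\square$

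### B.5 PROOF OF THEOREM 6

*Proof.* For $\mathbf r\in\mathbb Z_{\ge0}^s$, obtain $F^{\mathbf r}$ from $F_s$ by replacing each edge $x_i^0x_i^1$ with a path of length $2r_i+1$. Along the path, nodes alternate between copies of $x_i^0$ and copies of $x_i^1$. Each copy of $x_i^b$ has the label of $x_i^b$ and is adjacent to $z_i^b$. Only the two original ends are adjacent to hubs. Thus $F^{\mathbf 0}=F_s$.

**Counting $F^{\mathbf r}$.** Let $L$ be the largest number of retreats made by a column in the sweep of Appendix B.4. Every column advances at least once. After an advance we may insert any number of retreat–advance pairs without needing a new neighborhood. So, if all $r_i\ge L$, there is a sweep in which column $i$ retreats exactly $r_i$ times.

Create a new copy of a node each time it becomes held. Join two copies if they are held simultaneously and their originals are adjacent. The resulting graph is $F^{\mathbf r}$. The held sets form a path decomposition of it, and each bag induces the same graph as the corresponding held set in $F_s$. Hence $\mathrm{fhw}(F^{\mathbf r})\le2s+1$.

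Now start from the value $1$ and use sum aggregation over the neighborhood (2) at every move. This is dynamic programming along the path decomposition. It computes $\mathbf{Hom}(F^{\mathbf r},\cdot)$ by a network over $\mathcal A_s$.

Both assertions of the theorem therefore follow once we show that the counts with all $r_i\ge L$ determine the count with $\mathbf r=\mathbf 0$.

**Recovering the count of $F_s$.** Fix a graph $G$ and a label-preserving map $\zeta:Z\to V(G)$. Define the $0/1$ matrix $M_{i,\zeta}$ on $V(G)$ as follows. Its $(a,b)$ entry is $1$ when extending $\zeta$ by $x_i^0\mapsto a$ and $x_i^1\mapsto b$ preserves their labels and the edges $x_i^0x_i^1$, $x_i^0z_i^0$ and $x_i^1z_i^1$. Then, for every $\mathbf r$,

$$\mathbf{Hom}(F^{\mathbf r},G)=\sum_{\zeta}\ \sum_{\mathbf a,\mathbf b\in V(G)^s}\kappa_\zeta(\mathbf a,\mathbf b)\prod_{i=1}^s\Big[(M_{i,\zeta}M_{i,\zeta}^{\top})^{r_i}M_{i,\zeta}\Big](a_i,b_i).\tag{3}$$

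Here $\kappa_\zeta(\mathbf a,\mathbf b)$ counts the valid placements of the $y$-nodes and hubs, given the images $\zeta,\mathbf a,\mathbf b$ of $Z,X_0,X_1$. It does not depend on $\mathbf r$.

Two given graphs $G,H$ give rise to finitely many matrices $M=M_{i,\zeta}$. By interpolation there is a polynomial $p(\lambda)=\sum_{j\ge L}p_j\lambda^j$ that equals $1$ at every nonzero eigenvalue of every such $MM^\top$. The matrix $MM^\top$ is symmetric and has the same column space as $M$. Therefore $p(MM^\top)M=M$.

Substitute this identity into each factor of (3) with $\mathbf r=\mathbf 0$ and expand. For both $X=G$ and $X=H$ we obtain

$$\mathbf{Hom}(F_s,X)=\sum_{r_1,\dots,r_s\ge L}p_{r_1}\cdots p_{r_s}\,\mathbf{Hom}(F^{\mathbf r},X).$$

The sum is finite, and its coefficients are the same for both graphs. So agreement on the counts on the right implies agreement on $F_s$. No step of the argument needs labels. $\square$

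### B.6 PROOF OF THEOREM 7 AND COROLLARY 8

*Proof.* By Seymour & Thomas (1993), every set $B$ of at most $\mathrm{tw}(F)$ nodes can be assigned a component $\beta(B)$ of $F-B$, so that $B\subseteq B'$ implies $\beta(B')\subseteq\beta(B)$. Since $\alpha^*(B)\ge|B|/2$, this assignment restricts to a $w$-haven for $w=(\mathrm{tw}(F)+1)/2$.

Under either hypothesis of Theorem 7, some network over $\mathcal A$ separates the two graphs of Lemma 10. Hence the cost is $\Omega(N^w)$. Finally, $\alpha^*(B)\le|B|$ gives $\mathrm{fhw}(F)\le\mathrm{tw}(F)+1=2w$.

This proves Theorem 7 and the upper bound in Corollary 8. For the lower bound, Theorem 5 gives $\mathrm{fhw}(F_s)/e(F_s)\ge3s/(2s+1)$, which tends to $3/2$. $\square$
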